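\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em} \vspace{1ex}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\title{Decentralized Langevin Dynamics Stopped at Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In decentralized Langevin dynamics, $m$ agents holding different parts of a data set sample a posterior on $\R^d$ by combining noisy gradient steps with gossip. We ask when the agents first agree to within $\epsilon$, and what they agree on. For smooth dissipative potentials, possibly nonconvex, we prove the following. 1) The time of first agreement has a Weibull limit law. For the step-size $1/(1+t)$ and $n=(m-1)d\ge3$, its scale is $\epsilon^{-(n-2)/n}$, with a constant that does not depend on the data and involves the network only through its weighted number of spanning trees. After discretization the scale is $\epsilon^{-n/(n+2)}$. 2) The agreed value converges in law to the exact posterior. In continuous time this holds even for a constant step-size, which is biased at equilibrium. 3) In continuous time, every step-size schedule has worst-case Wasserstein error of order at least $1/t$ at a time $t$ chosen in advance, whereas a stopping rule that sees only the disagreement attains $1/t^2$, up to logarithms, in expected time $t$.
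\end{abstract}

\section{Introduction}

Let $\pi$ be a posterior distribution on $\R^d$ with density proportional to $e^{-U}$, where $U=\sum_{i=1}^m u_i$, $m\ge2$, and $u_i$ is known only to agent $i$. The agents occupy the vertices of a connected graph, whose edge weights are the off-diagonal entries of a symmetric stochastic matrix $\mathbf A$. Put $\LL=(I-\mathbf A)\otimes I_d$. We stack the agents' states $X^{(i)}\in\R^d$ into a vector $X$, and write $U_v(X)=\sum_i u_i(X^{(i)})$.

Kungurtsev~\cite{kung} proposed to sample from $\pi$ with the stochastic differential equation
\begin{equation}\label{eq:sde}
dX_t=-\LL X_t\,dt-\alpha(t)\nabla U_v(X_t)\,dt+\sqrt{2\alpha(t)}\,dB_t
\end{equation}
and its Euler--Maruyama scheme
\begin{equation}\label{eq:em}
X_{k+1}=(I-h\LL)X_k-h\alpha_{k+1}\nabla U_v(X_k)+\sqrt{2h\alpha_{k+1}}\,Z_{k+1},
\end{equation}
where $\alpha_k=\alpha(k)$ and the $Z_k$ are independent standard Gaussian vectors. The step-size in~\cite{kung} is $1/(1+t)$. Unless stated otherwise we allow
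\[
\alpha(t)=\alpha_0(1+t)^{-a},\qquad \alpha_0>0,\quad 0\le a\le1 .
\]
The temperature $\sigma$ of~\cite{kung} is absorbed by replacing $(u_i,\alpha)$ with $(u_i/\sigma,\sigma\alpha)$. The initial state $X_0$ is deterministic. The following assumption is in force throughout.

\begin{assumption}\label{as}
Each $u_i$ is $C^2$ with $\|\nabla^2u_i\|\le L$, and $x\cdot\nabla u_i(x)\ge b_0|x|^2-b_1$ for some $b_0,b_1>0$.
\end{assumption}

Let $\bar X=\frac1m\sum_iX^{(i)}$ be the average and $\check X=\Pi X=X-\one\otimes\bar X$ the disagreement. The range of the projection $\Pi$ has dimension
\[
n=(m-1)d,
\]
and we identify it isometrically with $\R^n$. Let $\Lambda$ be the restriction of $\LL$ to this space, $\bar\beta>0$ its least eigenvalue, and $\gamma$ the Gaussian law $N(0,\Lambda^{-1})$. We use the same letter for a law and its density. By Kirchhoff's matrix-tree theorem,
\[
\det\Lambda=(m\mathcal T)^d,\qquad \mathcal T=\sum_{\text{spanning trees }S}\ \prod_{\{i,j\}\in S}\mathbf A_{ij}.
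\]

In terms of the normalized disagreement $\xi_t=\check X_t/\sqrt{\alpha(t)}$, equation~\eqref{eq:sde} reads
\begin{align}
d\bar X_t&=-\frac{\alpha(t)}m\sum_i\nabla u_i(X^{(i)}_t)\,dt+\sqrt{2\alpha(t)/m}\;d\bar B_t,\label{eq:avg}\\
d\xi_t&=(-\Lambda\xi_t+\eta_t)\,dt+\sqrt2\,d\check B_t,\qquad
\eta_t=\frac{a\,\xi_t}{2(1+t)}-\sqrt{\alpha(t)}\,\Pi\nabla U_v(X_t),\label{eq:xi}
\end{align}
where $\bar B$ and $\check B$ are independent standard Brownian motions. If $\alpha$ is constant, the process is reversible. Its invariant density in the coordinates $(x,\xi)=(\bar X,\check X/\sqrt\alpha)$ is
\begin{equation}\label{eq:mu}
\mu(x,\xi)=\mathcal Z_\alpha^{-1}\,e^{-U_v(\one\otimes x+\sqrt\alpha\,\xi)}\,\gamma(\xi).
\end{equation}
Here $\mathcal Z_\alpha$ is the normalizing constant, so $\mathcal Z_0=\int e^{-U}$. The $x$-marginal of $\mu$ is in general different from $\pi$, which is the reason for letting the step-size decrease.

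The first result of~\cite{kung} concerns the time needed to reach $\epsilon$-consensus, and its proof treats that time as a stopping time. This suggests stopping the algorithm there. Define
\[
T_\epsilon=\inf\{t:|\check X_t|^2\le\epsilon\},\qquad K_\epsilon=\min\{k:|\check X_k|^2\le\epsilon\}.
\]
Whenever these times are discussed we assume $\check X_0\ne0$. Our question is:
\begin{quote}
\emph{If the agents stop as soon as they agree, when do they stop, and is the value they agree on a sample from the posterior?}
\end{quote}
Convergence at deterministic times does not settle this. The first agreement turns out to be a rare fluctuation, which occurs long before the typical disagreement has fallen to $\epsilon$, and the disagreement is coupled to the average through the data.

Section~\ref{sec:cons} finds the limit laws of $T_\epsilon$ and $K_\epsilon$. Section~\ref{sec:conv} shows that the agreed value has limit law $\pi$, and that for~\eqref{eq:sde} this requires no decay of the step-size. We then show that watching the disagreement improves the order of accuracy beyond what any schedule can achieve. Accuracy is measured by the Wasserstein distance $W_1(\nu,\pi)=\sup|\nu(f)-\pi(f)|$, where the supremum is over $1$-Lipschitz $f$.

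The letters $C,c$ denote positive constants that may change from line to line and do not depend on time or on $\epsilon$. We write $\E[Y;A]=\E[Y1_A]$.

\subsection{Previous Work}

Theorem 2.1 of~\cite{kung} states that the expected time to $\epsilon$-consensus is $O(\log(1/\epsilon))$. Its proof uses the integral form of Gronwall's inequality with a negative coefficient, where that inequality is not valid. Theorem~\ref{th:cons} below shows that the logarithmic order is right for $n=2$ and wrong for every $n\ge3$, even if all the $u_i$ are the same quadratic. If the statement is instead read as one about $\E|\check X_t|^2$, the time is of order $1/\epsilon$, by Lemma~\ref{lem:mom}.

The later analyses known to us concern deterministic times. Parayil et al.~\cite{parayil} prove polynomial rates for mean-square consensus and for relative entropy under a log-Sobolev inequality. G\"urb\"uzbalaban et al.~\cite{ggHz} and Bajwa et al.~\cite{bajwa} obtain Wasserstein errors of the order of the square root of the step-size. The equilibrium disagreement of noisy linear consensus is computed in~\cite{jo}. The bias of penalized measures like~\eqref{eq:mu} is bounded in~\cite{vono}. First-order bias has been removed by extrapolation between different penalties~\cite{rendell} or step-sizes~\cite{versini}. Extrapolation corrects an estimate, while Theorem~\ref{th:stop} corrects the law of one state of one run.

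Independent draws from the factors $e^{-u_i}$, conditioned to coincide, have law $\pi$. This observation underlies the Weierstrass sampler~\cite{wd} and Monte Carlo Fusion~\cite{dpr}, and Theorem~\ref{th:value} is a first-passage counterpart of it. For time-homogeneous processes, exponential laws for the hitting times of small sets, with rates given by capacities, are classical~\cite{aldous,begk}. The case $a=0$ of Theorem~\ref{th:cons} is of that type. Averaging by means of a Poisson equation is a standard device~\cite{bmp}, and the weight in Theorem~\ref{th:stop} comes from the fourth-order Gaussian kernel of density estimation~\cite{ws}.

\section{Consensus}\label{sec:cons}

We need two preliminary estimates. Put $\Theta_t=1+|X_t|+|\xi_t|$. Since $a\le1$ and $\nabla U_v$ grows at most linearly,
\begin{equation}\label{eq:eta}
|\eta_t|\le C\sqrt{\alpha(t)}\,\Theta_t .
\end{equation}

\begin{lemma}\label{lem:mom}
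Let $n\ge2$ and $\check X_0\neq0$.
\begin{enumerate}[(i)]
\item $\sup_t\E\Theta_t^p<\infty$ for every $p\ge1$. If $a>0$, then $\E|\check X_t|^2\sim\alpha(t)\operatorname{tr}\Lambda^{-1}$.
\item $\sup_t\PP(|\xi_t|\le\delta)\le C\delta^{1/3}$ for all small $\delta>0$.
\item For $n-1<q<n$ and every bounded stopping time $\tau$,
\[
\E\int_0^\tau|\xi_t|^{-q}dt\le C_q\Big(1+\E\int_0^\tau(1+|\eta_t|^q)\,dt\Big).
\]
In particular $\E\int_0^t|\xi_s|^{-q}ds\le C_q(1+t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $X\cdot\LL X\ge0$, It\^o's formula and Assumption~\ref{as} give $\frac d{dt}\E|X_t|^p\le\alpha(t)(C-c\,\E|X_t|^p)$ for $p\ge2$. Next,
\[
\check X_t=e^{-\Lambda t}\check X_0+\int_0^te^{-\Lambda(t-s)}\big(-\alpha(s)\Pi\nabla U_v(X_s)\,ds+\sqrt{2\alpha(s)}\,d\check B_s\big).
\]
Together with $\alpha(s)\le(1+t-s)\alpha(t)$, this bounds the moments of $\xi_t$. If $a>0$ then $\eta_t\to0$ in $L^2$, so \eqref{eq:xi} gives $\E|\xi_t|^2\to\operatorname{tr}\Lambda^{-1}$.

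(ii) Let $s=\delta^{4/3}$. For $t\ge s$, the vector $\xi_t$ differs from $\xi_{t-s}+\sqrt2(\check B_t-\check B_{t-s})$ by at most $Cs$ in $L^1$. The probability is therefore at most $C\delta/\sqrt s+Cs/\delta$. For $t<s$, use $\E|\xi_t-\xi_0|\le C\sqrt s$ and $\xi_0\ne0$.

(iii) Let $D=(|\xi|^2+\delta)^{1/2}$ with $0<\delta\le1$, and let $g=D^{2-q}/(2-q)$. Then $|\nabla g|\le D^{1-q}$ and $\Delta g\ge(n-q)D^{-q}$. Multiply $g$ by a smooth cutoff that equals one on the unit ball and has compact support, and call the result $\tilde g$. Uniformly in $\delta$, we have $\tilde g\le C$, $\tilde g(\xi_0)\ge-C$, and, by Young's inequality,
\begin{align*}
\Delta\tilde g+(-\Lambda\xi+\eta)\cdot\nabla\tilde g
&\ge(n-q)D^{-q}-C(1+|\eta|)(1+D^{1-q})\\
&\ge\tfrac12(n-q)D^{-q}-C(1+|\eta|^q).
\end{align*}
Apply It\^o's formula up to $\tau$ and let $\delta\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:mix}
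Let $\alpha$ be constant and let $P_t$ be the semigroup of~\eqref{eq:sde}. If $|g(X)|\le1+|X|^2$, then
\[
|P_tg(X)-\mu(g)|\le Ce^{-c\alpha t}(1+|X|^2),
\]
with $C,c$ independent of $\alpha$. The same holds, with $\pi$ in place of $\mu$, for the centralized diffusion
\begin{equation}\label{eq:central}
dY_t=-\tfrac\alpha m\nabla U(Y_t)\,dt+\sqrt{2\alpha/m}\;d\bar B_t .
\end{equation}
\end{lemma}
\begin{proof}
We use Harris' theorem in the following form~\cite[Section 3]{hairer}. Let $P$ be a Markov kernel and $V\ge0$. Suppose $PV\le\lambda V+K$ with $\lambda<1$. Suppose also that, for some $R>2K/(1-\lambda)$ and $p>0$, the laws $P(x,\cdot)$ and $P(y,\cdot)$ can be coupled to agree with probability at least $p$ whenever $V(x)+V(y)\le R$. Then the invariant law $\mu$ satisfies $|P^jg-\mu(g)|\le Ce^{-cj}(1+V)$ for $|g|\le1+V$, where $C,c$ depend only on $\lambda,K,R,p$.

In the time variable $\alpha t$, the drift of~\eqref{eq:sde} is $b(X)=-\LL X/\alpha-\nabla U_v(X)$. For every $\alpha$,
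\[
X\cdot b(X)\le mb_1-b_0|X|^2,\qquad (X-X')\cdot(b(X)-b(X'))\le L|X-X'|^2 .
\]
The first inequality gives the drift condition for $P=P_{1/\alpha}$ and $V=|X|^2$, and also $P_tV\le V+C$ for all $t$. By the second, under reflection coupling~\cite{lr} the distance between two copies is dominated, until they meet, by the solution of $dr=Lr\,ds+2\sqrt2\,dW$. This solution hits zero by time one with a probability that is bounded below on bounded sets of initial values. Harris' theorem now applies. The proof for~\eqref{eq:central} is the same.
\end{proof}

Let $\mathcal W_\rho$ denote a Weibull variable, with $\PP(\mathcal W_\rho>\theta)=e^{-\theta^\rho}$.

\begin{theorem}\label{th:cons}
Let $n\ge2$, $\nu=n/2-1$ and $\rho=1+a\nu$. Put $R=1$ if $a>0$, and $R=\mathcal Z_0/\mathcal Z_{\alpha_0}$ if $a=0$. Define
\[
t_\epsilon=\left[\frac{\rho\,\Gamma(\nu)}{2R\,(m\mathcal T)^{d/2}}\Big(\frac{2\alpha_0}\epsilon\Big)^{\nu}\right]^{1/\rho}\ \text{ if }n\ge3,
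\qquad
t_\epsilon=\frac{\log(1/\epsilon)}{2R\,(m\mathcal T)^{d/2}}\ \text{ if }n=2 .
\]
Then $T_\epsilon/t_\epsilon$ converges in law to $\mathcal W_\rho$ as $\epsilon\to0$. If $a>0$, then also
\[
\E T_\epsilon\sim\Gamma(1+1/\rho)\,t_\epsilon .
\]
\end{theorem}

For the step-size of~\cite{kung} and $n\ge3$, the shape is $\rho=n/2$ and $t_\epsilon\asymp\epsilon^{-(n-2)/n}$. Given $m$ and $d$, two networks with the same $\mathcal T$ have the same limit law, whatever their spectral gaps and whatever the data.

\medskip
\begin{proof}
Write $T=T_\epsilon$ and $r_t=\sqrt{\epsilon/\alpha(t)}$, so that $T=\inf\{t:|\xi_t|\le r_t\}$. Let $\omega_n$ be the area of the unit sphere in $\R^n$. Let $\Phi$ be the fundamental solution of $-\Delta$, that is,
\[
\Phi(r)=\frac{r^{2-n}}{(n-2)\omega_n}\ \ (n\ge3),\qquad \Phi(r)=\frac{\log(1/r)}{\omega_2}\ \ (n=2),
\]
and put $\kappa(t)=1/\Phi(r_t)$. Since $\gamma(0)\omega_n=2^{-\nu}(m\mathcal T)^{d/2}/\Gamma(\nu+1)$, the definition of $t_\epsilon$ gives
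\begin{equation}\label{eq:scale}
R\gamma(0)\,t_\epsilon\,\kappa(\theta t_\epsilon)\to\rho\,\theta^{\rho-1}
\quad\text{locally uniformly in }\theta\ge0 .
\end{equation}
Fix $\theta_0>0$. In Steps 2--4 all times lie in $[0,\theta_0t_\epsilon]$. On this interval $\kappa\le C/t_\epsilon$, $0\le\kappa'/\kappa\le Ca/(1+t)$, and $r_t\to0$ uniformly.

\emph{Step 1: a Green function.} Let $\mathcal A=\Delta-\Lambda\xi\cdot\nabla$. In an eigenbasis of $\Lambda$, with eigenvalues $\lambda_j$, its transition density from $\xi$ to $0$ is
\[
p_s(\xi)=\gamma(0)\prod_{j=1}^n(1-e^{-2\lambda_js})^{-1/2}\exp\Big(-\frac{\lambda_j\xi_j^2}{2(e^{2\lambda_js}-1)}\Big).
\]
Set $G_\delta=\int_\delta^\infty(p_s-\gamma(0))\,ds$ and $G=G_0$. For $s\le1$ we have $p_s+\sqrt s\,|\nabla p_s|\le Cs^{-n/2}e^{-c|\xi|^2/s}$. For $s\ge1$ we have $|p_s(0)-\gamma(0)|+|\nabla p_s|\le Ce^{-cs}$ and $p_s\le p_s(0)$. Hence, uniformly in $\delta\in[0,1]$,
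\begin{equation}\label{eq:G}
-C(1+|\xi|)\le G_\delta\le C(1+|\xi|^{1-n}),\qquad|\nabla G_\delta|\le C(1+|\xi|^{1-n}).
\end{equation}
From $\partial_sp_s=\mathcal Ap_s$ we get $\mathcal AG_\delta=\gamma(0)-p_\delta$ for $\delta>0$, and $\mathcal AG=\gamma(0)$ away from the origin. As $s\to0$, the prefactor of $p_s$ and the coefficients in its exponent are asymptotic to those of the heat kernel. Moreover $G_\delta$ is bounded near the origin for each $\delta>0$. It follows that $G(\xi)/\Phi(|\xi|)\to1$ as $\xi\to0$.

\emph{Step 2: It\^o's formula.} Call a continuous process $\phi$ \emph{admissible} if $|\phi|\le1$ and $d\phi_v=\beta_v\,dv+dM_v$, where $|\beta_v|\le C\alpha(v)\Theta_v$ and $M$ is a square-integrable martingale having zero covariation with $\check B$. By~\eqref{eq:avg}, $f(\bar X_v)$ is admissible if $f\in C_b^2$ and $|f|\le1$. We claim that, uniformly in $s\le t$ and in $\phi$ admissible on $[s,t]$ with a fixed constant $C$,
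\begin{equation}\label{eq:ito}
\begin{aligned}
\E[\phi_T;s<T\le t]=\E\int_{s\wedge T}^{t\wedge T}\kappa\Big\{&\phi_v\big(\gamma(0)+\eta_v\cdot\nabla G(\xi_v)\big)\\
&+\big(\beta_v+\phi_v\kappa'/\kappa\big)G(\xi_v)\Big\}\,dv+o(1).
\end{aligned}
\end{equation}
Apply It\^o's formula to $\kappa(v)\phi_vG(\xi_v)$. Before $T$ the process $\xi$ stays away from the origin, so by~\eqref{eq:G} the stochastic integrals have mean zero. At time $T$ we have $\kappa(T)G(\xi_T)=1+o(1)$ uniformly. The other boundary terms are at most $\E[\kappa(v)|G(\xi_v)|;T>v]$ in absolute value, with $v=s$ or $v=t$. Fix a small $\delta>0$. Then $\kappa|G|\le2$ where $r_v\le|\xi|\le\delta$, and $\kappa|G|\le C_\delta(1+|\xi|)/t_\epsilon$ where $|\xi|>\delta$. By Lemma~\ref{lem:mom}, these boundary terms are at most $C\delta^{1/3}+C_\delta/t_\epsilon$. This proves~\eqref{eq:ito}.

Put $S_v=\Theta_v^2(1+|\xi_v|^{1-n})$. By H\"older's inequality and Lemma~\ref{lem:mom}(i) and (iii), there is $p_0>1$ with
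\begin{equation}\label{eq:S}
\sup_{t\ge1}\frac1t\int_0^t\E S_v^{p_0}\,dv<\infty .
\end{equation}

\emph{Step 3: the case $a>0$.} By~\eqref{eq:eta} and~\eqref{eq:G}, the expression in braces in~\eqref{eq:ito} is $\gamma(0)\phi_v+O(\sqrt{\alpha(v)}\,S_v)$. Since $\alpha(v)\to0$ and $\kappa\le C/t_\epsilon$, H\"older's inequality and~\eqref{eq:S} give
\begin{equation}\label{eq:haz}
\E[\phi_T;s<T\le t]=\gamma(0)\int_s^t\kappa(v)\,\E[\phi_v;T>v]\,dv+o(1).
\end{equation}

\emph{Step 4: the case $a=0$.} Now $\kappa$ is constant. Take $\phi=f(\bar X)$ as in Step 2, and let $\mathcal L$ be the generator of~\eqref{eq:sde}. The expression in braces is $k_f(X_v)$, where
\[
k_f=f\,(\gamma(0)+\eta\cdot\nabla G)+G\,\mathcal Lf .
\]
We have $k_f\in L^1(\mu)$ and $|k_f(X_v)|\le CS_v$. By the ergodic theorem, $t^{-1}\int_0^tk_f(X_v)\,dv\to\mu(k_f)$ almost surely. This holds from our starting point because Lemma~\ref{lem:mix} gives convergence to $\mu$ in total variation. By~\eqref{eq:S} the averages of $|k_f|$ are uniformly integrable, so
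\[
\E\sup_{s\le t}\Big|\int_0^s\big(k_f(X_v)-\mu(k_f)\big)dv\Big|=o(t).
\]
To compute $\mu(k_f)$, use the invariance of $\mu$:
\[
0=\mu\big(\mathcal L(fG_\delta)\big)=\mu\big(f\,(\gamma(0)+\eta\cdot\nabla G_\delta)+G_\delta\mathcal Lf\big)-\mu(fp_\delta).
\]
As $\delta\to0$, the first term tends to $\mu(k_f)$ by~\eqref{eq:G} and dominated convergence, and $p_\delta$ is an approximate identity. Thus $\mu(k_f)=\int f(x)\mu(x,0)\,dx$, and
\begin{equation}\label{eq:haz0}
\E[f(\bar X_T);T\le t]=\kappa\int f(x)\mu(x,0)\,dx\int_0^t\PP(T>v)\,dv+o(1).
\end{equation}
By~\eqref{eq:mu},
\begin{equation}\label{eq:slice}
\mu(x,0)=R\gamma(0)\,\pi(x).
\end{equation}

\emph{Step 5: the limit law.} Take $\phi=1$ in~\eqref{eq:haz}, or $f=1$ in~\eqref{eq:haz0}. By~\eqref{eq:scale}, the function $Q_\epsilon(\theta)=\PP(T>\theta t_\epsilon)$ satisfies
\[
Q_\epsilon(\theta)=1-\int_0^\theta\rho v^{\rho-1}Q_\epsilon(v)\,dv+o(1)
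\]
uniformly on $[0,\theta_0]$. Gronwall's inequality, applied to $|Q_\epsilon(\theta)-e^{-\theta^\rho}|$, gives the convergence in law.

\emph{Step 6: the mean.} Let $a>0$. Choose $q\in(n-1,n)$ so close to $n-1$ that $p=q/(q-n+1)$ satisfies $ap>2$. Then $p>q$, and $\int_0^\infty\E|\eta_v|^pdv<\infty$ by~\eqref{eq:eta}. Young's inequality gives $|\eta||\nabla G|\le\delta(1+|\xi|^{-q})+C_\delta|\eta|^p$. By Lemma~\ref{lem:mom}(iii), for every $\delta>0$ and every bounded stopping time $\tau$,
\[
\E\int_0^\tau|\eta_v||\nabla G(\xi_v)|\,dv\le C\delta\,\E\tau+C_\delta .
\]
Fix $\theta\ge1$, and let $s=\theta t_\epsilon$ and $\tau=T\wedge t$ with $t>s$. On $\{T>s\}$ we have $|\xi_\tau|\ge r_s$, so $G(\xi_\tau)\le2\Phi(r_s)\le Ct_\epsilon$ for small $\epsilon$, with $C$ independent of $\theta$. Apply It\^o's formula to $G(\xi)$ on $[s,\tau]$ on this event, and bound $G(\xi_s)$ from below by~\eqref{eq:G}. We obtain
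\[
\gamma(0)\,\E(\tau-s)_+\le Ct_\epsilon\,\PP(T>s)+C\delta\big(s+\E(\tau-s)_+\big)+C_\delta .
\]
For small $\delta$, move the term $C\delta\,\E(\tau-s)_+$ to the left. Let $t\to\infty$, then $\epsilon\to0$, then $\delta\to0$. This gives $\limsup_\epsilon\E(T/t_\epsilon-\theta)_+\le Ce^{-\theta^\rho}$. With Step 5 it follows that $\E T/t_\epsilon\to\E\mathcal W_\rho=\Gamma(1+1/\rho)$.
\end{proof}

We turn to the discretization. It can agree only at integer times, and this changes the exponent however small $h$ is.

\begin{theorem}\label{th:disc}
Let $n\ge1$, $0<a\le1$ and $0<h<2/\|\LL\|$. Put $\rho'=1+an/2$ and
\[
k_\epsilon=\left[\frac{\rho'\,\Gamma(n/2+1)}{(m\mathcal T)^{d/2}\det(I-h\Lambda/2)^{1/2}}\Big(\frac{2\alpha_0}\epsilon\Big)^{n/2}\right]^{1/\rho'} .
\]
Then $K_\epsilon/k_\epsilon$ converges in law to $\mathcal W_{\rho'}$. For $a=1$ we have $k_\epsilon\asymp\epsilon^{-n/(n+2)}$.
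\end{theorem}
\begin{proof}
The matrix $Q=I-h\Lambda$ has norm less than one, so $|(I-h\LL)X|^2\le|X|^2-c|\check X|^2$. By Young's inequality, the cross term satisfies
\[
2h^2\alpha\,|\LL X\cdot\nabla U_v(X)|\le c|\check X|^2+C\alpha^2(1+|X|^2)
\]
with the same $c$. Expanding the square in~\eqref{eq:em} therefore gives
\[
\E|X_{k+1}|^2\le(1-2hb_0\alpha_{k+1}+C\alpha_{k+1}^2)\,\E|X_k|^2+C\alpha_{k+1},
\]
so $\sup_k\E|X_k|^2<\infty$. The vector $\xi_k=\check X_k/\sqrt{\alpha_k}$ obeys $\xi_{k+1}=Q\xi_k+\eta_k+\sqrt{2h}\,\check Z_{k+1}$, where
\[
\eta_k=\big(\sqrt{\alpha_k/\alpha_{k+1}}-1\big)Q\xi_k-h\sqrt{\alpha_{k+1}}\,\Pi\nabla U_v(X_k).
\]
Hence $\sup_k\E|\xi_k|^2<\infty$ and $\E|\eta_k|\to0$.

The kernel $\mathcal P(\xi,\cdot)=N(Q\xi,2hI)$ has invariant law $\gamma_h=N(0,(\Lambda-h\Lambda^2/2)^{-1})$. Let $q(\xi)$ be the density of $\mathcal P(\xi,\cdot)$ at the origin. It is bounded and Lipschitz, and $\int q\,d\gamma_h=\gamma_h(0)$. Since $\mathcal P$ contracts Lipschitz constants by the factor $\|Q\|$, the function $g=\sum_{j\ge0}(\mathcal P^jq-\gamma_h(0))$ is Lipschitz and solves $g-\mathcal Pg=q-\gamma_h(0)$.

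Write $K=K_\epsilon$ and $r_k=\sqrt{\epsilon/\alpha_k}$, and let $\kappa_k$ be the volume of a ball of radius $r_{k+1}$. The definition of $k_\epsilon$ gives
\begin{equation}\label{eq:dscale}
\gamma_h(0)\,\kappa_k=\rho'k_\epsilon^{-\rho'}(k+2)^{\rho'-1}.
\end{equation}
For $k\le\theta_0k_\epsilon$ we thus have $\kappa_k\le C/k_\epsilon$, and $r_{k+1}\to0$ uniformly.

Call an adapted sequence $\phi_k$ admissible if $|\phi_k|\le1$, if $\phi_{k+1}$ is independent of $\check Z_{k+1}$ given the past $\F_k$, and if $\beta_k=\E[\phi_{k+1}-\phi_k\mid\F_k]$ satisfies $|\beta_k|\le C\alpha_k(1+|X_k|)$. On $\{K>k\}$ we then have
\begin{align*}
\E[\phi_{k+1}1_{K=k+1}\mid\F_k]
&=\kappa_k(\phi_k+\beta_k)\big(q(\xi_k)+O(r_{k+1}+|\eta_k|)\big)\\
&=\kappa_k\big(\gamma_h(0)\phi_k+\E[\phi_kg(\xi_k)-\phi_{k+1}g(\xi_{k+1})\mid\F_k]+e_k\big),
\end{align*}
where $|e_k|\le C\big(r_{k+1}+|\eta_k|+|\beta_k|(1+|\xi_k|)\big)$. Sum over $i\le k<j\wedge K$, with $j\le\theta_0k_\epsilon$, and take expectations. The terms $e_k$ contribute $o(1)$. Since $\kappa_k$ is increasing, summation by parts bounds the contribution of the differences by $2\kappa_j\,\E\max_{k\le j}|g(\xi_k)|\le C\kappa_j\sqrt{j+1}=o(1)$. Therefore
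\begin{equation}\label{eq:dhaz}
\E[\phi_K;i<K\le j]=\gamma_h(0)\sum_{k=i}^{j-1}\kappa_k\,\E[\phi_k;K>k]+o(1)
\end{equation}
uniformly. Take $\phi=1$, use~\eqref{eq:dscale}, and conclude as in Step 5 above.
\end{proof}

\section{Convergence}\label{sec:conv}

We now identify what the agents agree on. At the time of consensus every agent is within $\sqrt\epsilon$ of the average, so the next theorem applies equally to each agent's own state.

\begin{theorem}\label{th:value}
In the setting of Theorem~\ref{th:cons}, including the constant step-size $a=0$, the pair $(T_\epsilon/t_\epsilon,\bar X_{T_\epsilon})$ converges in law to $(\mathcal W_\rho,Y)$, where $Y\sim\pi$ is independent of $\mathcal W_\rho$. In the setting of Theorem~\ref{th:disc}, the same holds for $(K_\epsilon/k_\epsilon,\bar X_{K_\epsilon})$, with $\rho'$ in place of $\rho$.
\end{theorem}
\begin{proof}
Let $f\in C_b^2$ with $|f|\le1$ and $\pi(f)=0$. In view of Theorem~\ref{th:cons}, it suffices to show that
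\begin{equation}\label{eq:goal}
\E[f(\bar X_T);T\le\theta t_\epsilon]\to0\quad\text{for every }\theta>0 .
\end{equation}
For $a=0$ this follows from~\eqref{eq:haz0} and~\eqref{eq:slice}. For $a>0$, apply~\eqref{eq:haz} with $\phi=f(\bar X)$. By dominated convergence, \eqref{eq:goal} follows once we show that $\E[f(\bar X_t);T>t]\to0$ when $t=\theta t_\epsilon$ and $\theta>0$ is fixed.

Fix $\ell>0$ and choose $s<t$ with $\int_s^t\alpha=\ell$. Since $\int_0^\infty\alpha=\infty$, this is possible for small $\epsilon$, and $s\to\infty$. Let $Y$ solve~\eqref{eq:central} on $[s,t]$, with step-size $\alpha(v)$ and $Y_s=\bar X_s$. The drifts of $Y$ and $\bar X$ differ by at most $C\alpha(v)(|Y_v-\bar X_v|+|\check X_v|)$. Gronwall's inequality and Lemma~\ref{lem:mom} give
\[
\E|Y_t-\bar X_t|\le C_\ell\sqrt{\alpha(s)}\to0 .
\]

The martingale $\phi_v=\E[f(Y_t)\mid\F_v]$ is admissible on $[s,t]$, because $Y_t$ is a function of $\bar X_s$ and of the later increments of $\bar B$. Put $D(v)=\E[\phi_v;T>v]$. By optional stopping, $\E[\phi_T;s<T\le v]=D(s)-D(v)$. So~\eqref{eq:haz} becomes
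\[
D(v)=D(s)-\gamma(0)\int_s^v\kappa(v')D(v')\,dv'+o(1),
\]
and Gronwall's inequality gives $|D(t)|\le C_\theta|D(s)|+o(1)$. After a deterministic change of time, Lemma~\ref{lem:mix} gives $|D(s)|\le\E|\phi_s|\le Ce^{-c\ell}$. Thus
\[
\limsup_{\epsilon\to0}\big|\E[f(\bar X_t);T>t]\big|=\limsup_{\epsilon\to0}|D(t)|\le C_\theta e^{-c\ell},
\]
and we let $\ell\to\infty$.

For the discretization, let $j=\lfloor\theta k_\epsilon\rfloor$ and choose $i$ with $\ell\le\sum_{k=i+1}^jh\alpha_k\le\ell+1$. Realize the vectors $\sqrt{mh\alpha_k}\,\bar Z_k$ as the increments, over consecutive intervals of lengths $h\alpha_k$, of a Brownian motion independent of the $\check Z_k$. Include its past in $\F_k$. Let $Y$ solve~\eqref{eq:central} with $\alpha=1$, driven by this Brownian motion and started from $\bar X_i$. Then $(\bar X_k)_{i\le k\le j}$ is an Euler scheme for $Y$ on a bounded interval, with steps tending to zero and a drift error that is $O(\sqrt{\alpha_i})$ in $L^1$. The $L^1$ distance between their terminal values therefore tends to zero. Both $f(\bar X_k)$ and the conditional expectations of $f$ at the terminal value of $Y$ are admissible sequences. The preceding argument now applies, with~\eqref{eq:dhaz} in place of~\eqref{eq:haz}.
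\end{proof}

The two regimes are exact for different reasons. When $a>0$, the disagreement and the average decouple. When $a=0$ they remain coupled, and the rate of agreement varies with the average in just the way that cancels the equilibrium bias. This cancellation characterizes symmetric weights.

\begin{proposition}\label{prop:sym}
Let $n\ge2$, let $\alpha$ be constant, and suppose only that $\mathbf A$ is irreducible and doubly stochastic. If $\bar X_{T_\epsilon}$ converges in law to $\pi$ for all potentials $u_i(x)=\frac12v_i|x|^2-\theta_ix_1$ with $v_i>0$ and $\theta_i\in\R$, then $\mathbf A$ is symmetric.
\end{proposition}
\begin{proof}
We still have $X\cdot\LL X\ge0$. Let $\Lambda$ come from the symmetric part of $\LL$, and include the antisymmetric part in $\eta$. The proof of~\eqref{eq:haz0} is then unchanged, with $\mu$ the Gaussian invariant law. Hence the limiting density of $\bar X_{T_\epsilon}$ is proportional to $\mu(x,0)$.

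Let $B=(I-\mathbf A)/\alpha+\operatorname{diag}(v)$, so that $B\one=B^T\one=v$. Under $\mu$, the first coordinates of the agents are independent of the others. They have mean $B^{-1}\theta$ and a precision matrix $P$ satisfying
\[
PB+B^TP=2P^2 .
\]
The coefficient of $x_1$ in $\log\mu(x,0)$ is $\one^TPB^{-1}\theta$, and in $\log\pi$ it is $\one^T\theta$. Equality for all $\theta$ forces $P\one=B^T\one=v$. Applying the displayed equation to $\one$ gives $Pv=B^Tv$. Taking its quadratic form at $v$ then gives $v^TB(B-B^T)v=0$. This is a polynomial identity in $v$, whose cubic part is a nonzero multiple of $\sum_{i,j}(\mathbf A_{ij}-\mathbf A_{ji})v_i^2v_j$. Hence $\mathbf A=\mathbf A^T$.
\end{proof}

We return to symmetric weights. Theorem~\ref{th:value} shows that the disagreement carries information about the bias. To measure what that information is worth, we first bound what can be done without it.

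\begin{theorem}\label{th:lower}
Consider the $m+1$ Gaussian models
\[
u_i^j(x)=\tfrac12(1+1_{i=1})|x|^2-1_{i=j}\,x_1,\qquad j=0,\dots,m,
\]
with posteriors $\pi^j$. Let $X^j$ solve~\eqref{eq:sde} in model $j$, from a common initial state and with a common, arbitrary, locally integrable schedule $\alpha\ge0$. If $\tau$ is a finite time that is deterministic or independent of the Brownian motion, then
\[
\max_jW_1\big(\operatorname{Law}(\bar X^j_\tau),\pi^j\big)\ge\frac c{1+\E\tau},
\]
where $c>0$ depends only on $\mathbf A$.
\end{theorem}
\begin{proof}
Only the first coordinates matter, so take $d=1$. Condition on $\tau=t$ and put $\tilde\alpha(r)=\alpha(t-r)$. Let $p(r)\in\R^m$ solve the adjoint equation
\[
p'=-\LL p-\tilde\alpha\,(I+e_1e_1^T)p,\qquad p(0)=\one,
\]
and let $q=\int_0^t\tilde\alpha p\,dr$. This evolution is sub-Markov, so $0\le p_i\le1$. By Duhamel's formula, $\E\bar X^j_t-\E\bar X^0_t=q_j/m$ for $j\ge1$. The means of $\pi^j$ and $\pi^0$ differ by $1/(m+1)$. If $\delta$ denotes the maximum in the statement, averaging over $\tau$ gives
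\begin{equation}\label{eq:q}
\Big|\E q_j-\frac m{m+1}\Big|\le2m\delta,\qquad j=1,\dots,m .
\end{equation}

The vector $z=\Pi p$ solves
\begin{equation}\label{eq:z}
z'=-\LL z-\tilde\alpha z-\tilde\alpha p_1\Pi e_1,\qquad z(0)=0 .
\end{equation}
Since $e_1^Te^{-\LL r}\Pi e_1\ge0$, variation of constants shows that $z_1\le0$. Thus $\Delta:=\bar q-q_1=\int_0^t\tilde\alpha|z_1|\,dr$, where $\bar q=\frac1m\sum_jq_j$. Taking the inner product of~\eqref{eq:z} with $z$ and using $p_1\le1$ gives
\[
\tfrac12|z(t)|^2+\bar\beta\int_0^t|z|^2dr\le\Delta .
\]
Integrating the first coordinate of~\eqref{eq:z} now gives
\[
\Big(1-\frac1m\Big)q_1=|z_1(t)|-\int_0^t(\LL z)_1\,dr+\Delta\le\sqrt{2\Delta}+\|\LL\|\sqrt{t\Delta/\bar\beta}+\Delta .
\]
Average over $\tau$ and apply the Cauchy--Schwarz inequality. By~\eqref{eq:q}, $\E\Delta\le4m\delta$ and $\E q_1\ge\frac23-2m\delta$. Hence $\frac13\le C\sqrt{(1+\E\tau)\delta}+C\delta$, which proves the claim.
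\end{proof}

Waiting for near-perfect agreement is slow when $n$ is large. To beat the bound of Theorem~\ref{th:lower}, it is enough to give a slight preference to periods in which the agents have agreed better than usual.

Take a constant step-size $\alpha$, and put $N=C_0\log(1/\alpha)$ and $t_j=j(N/\alpha+N)$. At each time $t_j$, $j\ge1$, compute
\begin{equation}\label{eq:rule}
F_j=1+\frac n2-\frac1{2\alpha N}\int_{t_j-N}^{t_j}\sum_{i<i'}\mathbf A_{ii'}\,|X^{(i)}_s-X^{(i')}_s|^2\,ds,
\end{equation}
and stop with probability $\chi_j=\min\{1,\max\{0,F_j/2\}\}$, using independent randomness. Let $\tau$ be the resulting stopping time. The rule uses one number per test, the total disagreement along the edges, and never evaluates a potential.

\begin{assumption}\label{as2}
Each $u_i$ is $C^4$, with bounded third and fourth derivatives.
\end{assumption}

For the rest of this section Assumption~\ref{as2} holds, $\alpha\le1$, and constants do not depend on $\alpha$. Let
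\[
w(\xi)=1+\frac n2-\frac12\xi^T\Lambda\xi,
\]
so that $F_j$ is a time average of $w(\xi_s)$. Normalize $u_i(0)=0$. Assumption~\ref{as} gives $U_v(X)\ge c|X|^2-C$ and $\mathcal Z_\alpha\ge c$, so
\begin{equation}\label{eq:dom}
\mu(x,\xi)\le Ce^{-c|x|^2}\gamma(\xi).
\end{equation}
In particular, in equilibrium all moments of $X$, $\xi$ and $\eta/\sqrt\alpha$ are bounded uniformly in $\alpha$. We write $\E_\mu$ and $\PP_\mu$ for the stationary process.

The weight $w$ takes negative values, so it cannot itself serve as a probability. Its time average is positive with high probability. The next lemma shows that $w$ cancels the first-order bias, and that the cancellation survives the delay introduced by averaging.

\begin{lemma}\label{lem:lag}
Let $f$ be smooth with $|\nabla f|\le1$, bounded Hessian and $\pi(f)=0$. For $0\le s\le1/\alpha$,
\[
\big|\E_\mu[w(\xi_0)f(\bar X_s)]\big|\le C\alpha^2(1+s)^{3/2},
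\]
with $C$ independent of $f$.
\end{lemma}
\begin{proof}
Denote the expectation by $I(s)$. Since $|f(x)|\le C+|x|$, the function $\Psi(y)=\int f(x)e^{-U_v(\one\otimes x+y)}dx$ on $\R^n$ has bounded fourth derivatives. Also $\Psi(0)=0$. For a homogeneous polynomial $P$ of degree $j$, Gaussian integration by parts gives $\int wP\,d\gamma=(1-j/2)\int P\,d\gamma$. This vanishes for $j=1,2,3$. By Taylor's theorem,
\[
I(0)=\mathcal Z_\alpha^{-1}\int w(\xi)\Psi(\sqrt\alpha\,\xi)\,\gamma(d\xi)=O(\alpha^2).
\]

By reversibility, and then by integration by parts in $x$ with $\xi$ fixed,
\begin{equation}\label{eq:Iprime}
I'(s)=\int(P_sw)\,\mathcal Lf\,d\mu=-\frac\alpha m\int\nabla f\cdot\nabla_xP_sw\,d\mu=\frac\alpha m\,\E_\mu[\Lambda\xi_s\cdot\zeta_s].
\end{equation}
Here $\zeta_s=\Pi J_s/\sqrt\alpha$, and $J_s$ is the derivative of $X_s$ with respect to the initial state, in the direction $J_0=\one\otimes\nabla f(\bar X_0)$. Since $\LL J_0=0$,
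\[
J_s=J_0-\alpha\int_0^se^{-\LL(s-r)}\nabla^2U_v(X_r)J_r\,dr .
\]
It follows that $|J_r-J_0|\le C\alpha r$ for $r\le1/\alpha$, and that
\[
\zeta_s=-\sqrt\alpha\int_0^se^{-\Lambda(s-r)}\,\Pi\nabla^2U_v(X_r)J_r\,dr .
\]
By~\eqref{eq:avg} and~\eqref{eq:dom}, $\|X_r-\one\otimes\bar X_0\|_{L^2}\le C\sqrt{\alpha(1+r)}$ for $r\le1/\alpha$. As $\nabla^2U_v$ is bounded and Lipschitz, we get
\[
\|\zeta_s+\sqrt\alpha\,\psi_s(\bar X_0)\|_{L^2}\le C\alpha\sqrt{1+s},
\]
where
\[
\psi_s(x)=\Big(\int_0^se^{-\Lambda r}dr\Big)\,\Pi\nabla^2U_v(\one\otimes x)\,(\one\otimes\nabla f(x))
\]
is uniformly bounded.

It remains to show that $\xi_s$ is nearly centered given $\bar X_0$. We have $\nabla_\xi\log\mu=-\Lambda\xi+\eta$, and this has conditional mean zero given $x$. So $\E_\mu[\xi_0\mid\bar X_0]=\Lambda^{-1}\E_\mu[\eta_0\mid\bar X_0]$. By~\eqref{eq:xi},
\[
\E_\mu[\xi_s\mid\bar X_0]=e^{-\Lambda s}\Lambda^{-1}\E_\mu[\eta_0\mid\bar X_0]+\int_0^se^{-\Lambda(s-r)}\E_\mu[\eta_r\mid\bar X_0]\,dr,
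\]
whose $L^1$ norm is at most $C\sqrt\alpha$. Substituting these estimates in~\eqref{eq:Iprime} gives $|I'(s)|\le C\alpha^2\sqrt{1+s}$. Integrate in $s$.
\end{proof}

\begin{theorem}\label{th:stop}
Let $n\ge1$ and let Assumptions~\ref{as} and~\ref{as2} hold. Fix $C_0$ large enough, depending only on $\mathbf A$, $d$ and the constants in these assumptions. For all small $\alpha$, the rule~\eqref{eq:rule} satisfies
\[
\E\tau\le C\alpha^{-1}\log(1/\alpha),\qquad
W_1\big(\operatorname{Law}(\bar X_\tau),\pi\big)\le C\alpha^2\log^{3/2}(1/\alpha).
\]
In particular, for large $t$ one can have $\E\tau\le t$ with error $O(t^{-2}\log^{7/2}t)$.
\end{theorem}
\begin{proof}
Let $f$ be as in Lemma~\ref{lem:lag}. By mollification, such functions suffice to compute $W_1$.

\emph{One test in equilibrium.} Let $F=N^{-1}\int_0^Nw(\xi_s)\,ds$ and $\chi=\min\{1,\max\{0,F/2\}\}$. For small $\alpha$ we have $1\le N\le1/\alpha$, so stationarity and Lemma~\ref{lem:lag} give
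\begin{equation}\label{eq:Ff}
|\E_\mu[Ff(\bar X_N)]|\le C\alpha^2N^{3/2}.
\end{equation}
Let $\xi^0$ solve~\eqref{eq:xi} without the term $\eta$, with the same noise and initial value, and let $F^0$ be the corresponding average. For each $p$ we have $\|\xi_s-\xi_s^0\|_{L^p}\le C_p\sqrt\alpha$, and hence $\|F-F^0\|_{L^8}\le C\sqrt\alpha$.

By~\eqref{eq:dom}, the law of $\xi^0$ is at most $C$ times that of the stationary Ornstein--Uhlenbeck process. Under the latter law, $\Lambda^{1/2}\xi^0$ has covariance kernel $e^{-\Lambda|s-s'|}$. On $L^2([0,N];\R^n)$ this operator has trace $nN$ and norm at most $2/\bar\beta$. Diagonalizing it, we can write
\[
F^0-1=\sum_i\sigma_i(1-g_i^2),\qquad 0\le\sigma_i\le\frac1{\bar\beta N},\qquad\sum_i\sigma_i=\frac n2,
\]
with independent standard Gaussians $g_i$. By Bernstein's inequality, the probability that $|F^0-1|>1/4$ is at most $2e^{-cN}$. So for large $C_0$,
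\[
\PP_\mu(|F-1|>1/2)\le Ce^{-cN}+C\alpha^4\le C\alpha^4 .
\]
Outside this event, $\chi=F/2\ge1/4$. By~\eqref{eq:Ff} and the Cauchy--Schwarz inequality, for small $\alpha$,
\begin{equation}\label{eq:one}
\E_\mu\chi\ge\tfrac15,\qquad|\E_\mu[\chi f(\bar X_N)]|\le C\alpha^2N^{3/2}.
\end{equation}

\emph{Repeated tests.} Let $V_j=1+|X_{t_j}|^2$, and let $\E_j$ denote conditional expectation given the path and the tests up to time $t_j$. Each averaging window is preceded by a period of length $N/\alpha$. Apply Lemma~\ref{lem:mix} over this period to the three functions
\[
X\mapsto\E_X\chi,\qquad X\mapsto\E_X[1+|X_N|^2],\qquad X\mapsto\E_X[\chi f(\bar X_N)],
\]
each of which is bounded in absolute value by $C(1+|X|^2)$. For large $C_0$, the factor $e^{-cN}$ in that lemma is at most $\alpha^2$. With~\eqref{eq:one} we obtain
\begin{gather*}
\E_{j-1}\chi_j\ge\tfrac15-C\alpha^2V_{j-1},\qquad\E_{j-1}V_j\le C+C\alpha^2V_{j-1},\\
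|\E_{j-1}[\chi_jf(\bar X_{t_j})]|\le C\alpha^2N^{3/2}V_{j-1}.
\end{gather*}
Put $y_j=\E[1+\delta V_j;\tau>t_j]$. The first two bounds give
\[
y_j\le\E\big[\tfrac45+C\delta+C\alpha^2V_{j-1};\tau>t_{j-1}\big]\le\tfrac9{10}\,y_{j-1},
\]
if we first fix a small $\delta$ and then take $\alpha$ small. Therefore $\sum_{j\ge0}\E[V_j;\tau>t_j]\le C$. This gives $\E\tau\le Ct_1$, and by the third bound,
\[
|\E f(\bar X_\tau)|\le\sum_{j\ge1}\big|\E[\chi_jf(\bar X_{t_j});\tau>t_{j-1}]\big|\le C\alpha^2N^{3/2}.
\]
The last claim follows by taking $\alpha$ to be a large multiple of $t^{-1}\log t$.
\end{proof}

Pure gossip preserves the average and contracts the disagreement exponentially. Running it for a further time $O(\log(1/\alpha))$ after $\tau$ therefore gives each individual agent the same accuracy.

\section{Conclusion}

With a decreasing step-size, the time at which the agents first agree is governed by the spanning trees of the network, and the value they agree on is asymptotically a posterior sample. In continuous time the second statement remains true with a constant step-size, for all data precisely when the weights are symmetric. A rule based on the disagreement alone reaches accuracy $\delta$ in expected time $\delta^{-1/2}$, up to logarithms, while every schedule stopped at a prescribed time needs time of order $\delta^{-1}$ in the worst case.

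Our limits are taken with the network and the dimension fixed, and we have not counted the cost of pooling the disagreement statistic. Theorems~\ref{th:lower} and~\ref{th:stop} concern the network bias of~\eqref{eq:sde}. The scheme~\eqref{eq:em} has a discretization bias as well, and we make no second-order claim for it. We leave open whether, in every dimension, a rule that sees only the disagreement can achieve an order higher than two.

\begin{thebibliography}{99}

\bibitem{aldous} D. Aldous. \emph{Probability Approximations via the Poisson Clumping Heuristic}. Springer, 1989.

\bibitem{bajwa} W. U. Bajwa, M. G\"urb\"uzbalaban, M. A. Kutbay, L. Zhu, and M. Zulqarnain. DIGing--SGLD: Decentralized and scalable Langevin sampling over time-varying networks. arXiv:2511.12836, 2025.

\bibitem{bmp} A. Benveniste, M. M\'etivier, and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

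\bibitem{begk} A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein. Metastability in reversible diffusion processes I: Sharp asymptotics for capacities and exit times. \emph{J. Eur. Math. Soc.}, 6:399--424, 2004.

\bibitem{dpr} H. Dai, M. Pollock, and G. Roberts. Monte Carlo fusion. \emph{J. Appl. Probab.}, 56:174--191, 2019.

\bibitem{ggHz} M. G\"urb\"uzbalaban, X. Gao, Y. Hu, and L. Zhu. Decentralized stochastic gradient Langevin dynamics and Hamiltonian Monte Carlo. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:2007.00590.

\bibitem{hairer} M. Hairer. Convergence of Markov processes. Lecture notes, University of Warwick, 2010.

\bibitem{jo} A. Jadbabaie and A. Olshevsky. Scaling laws for consensus protocols subject to noise. arXiv:1508.00036, 2015.

\bibitem{kung} V. Kungurtsev. Decentralized Langevin dynamics. arXiv:2001.00665, 2020.

\bibitem{lr} T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.}, 14:860--872, 1986.

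\bibitem{parayil} A. Parayil, H. Bai, J. George, and P. Gurram. A decentralized approach to Bayesian learning. arXiv:2007.06799, 2020.

\bibitem{rendell} L. J. Rendell, A. M. Johansen, A. Lee, and N. Whiteley. Global consensus Monte Carlo. \emph{J. Comput. Graph. Statist.}, 30:249--259, 2021.

\bibitem{versini} L. Versini, P. Mangold, and A. Dieuleveut. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.

\bibitem{vono} M. Vono, D. Paulin, and A. Doucet. Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. \emph{J. Mach. Learn. Res.}, 23, 2022. arXiv:1905.11937.

\bibitem{ws} M. P. Wand and W. R. Schucany. Gaussian-based kernels. \emph{Canad. J. Statist.}, 18:197--204, 1990.

\bibitem{wd} X. Wang and D. B. Dunson. Parallelizing MCMC via Weierstrass sampler. arXiv:1312.4605, 2013.

\end{thebibliography}

\end{document}
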